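\documentclass[aps,prr,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,braket}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A short proof of the sampling-complexity theorem for
equatorial-stabilizer shadow tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Park, Teo and Jeong showed that equatorial stabilizer measurements, combined
with the computational basis, estimate $M$ observables to error $\varepsilon$
with failure probability $\delta$ from
$\mathcal{O}(R\,\varepsilon^{-2}\log(2M/\delta))$ copies. Here $R$ is the
largest squared Frobenius norm of their traceless parts, and the real version of
the measurement requires real observables. They also found the limiting mean of
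the sufficient copy number for independent, uniformly random pure inputs and
targets. We give a short, self-contained proof of their whole theorem. A sign
flip shows that a product of at most three off-diagonal entries of a random
equatorial state averages to zero unless its index pairs form a double edge or a
triangle. These two graphs give the exact variance of the complex and real
schemes at once, without the third-moment operator used in earlier proofs. The
worst-case and average-case statements both follow from this one formula.
\end{abstract}

\maketitle

\section{Introduction}

Checking the output of a quantum device usually means estimating expectation
values, such as fidelities with target states. Classical
shadows~\cite{huang2020} do this without reconstructing the state. With random
Clifford measurements, the variance of a single estimate is at most a constant
times the squared Frobenius norm of the observable, for any number of qubits.

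Park, Teo and Jeong~\cite{park2025} obtained the same guarantee from circuits
whose only entangling gates are controlled-$Z$ gates. Their schemes combine the
computational basis with the equatorial stabilizer positive operator-valued
measure (ESPOVM) or, for real observables, with its real counterpart (RESPOVM).
Their main result, Theorem~2 of Ref.~\cite{park2025}, bounds the number of
copies in the worst case and evaluates the bound on average. The proof finds the
third-moment operator of each ensemble by solving quadratic equations in six bit
strings. It expands the answer into as many as 31 sums and bounds their
contractions case by case. A separate calculation with spherical integrals
treats the average case.

The simplest later analysis that we know of is due to Zhang \emph{et
al.}~\cite{zhang2025}, whose Theorem~1 concerns the complex ensemble. They
observed that this measurement estimates just the off-diagonal part $B$ of an
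observable, and bounded the variance by $3\tr(B^2)$. Their argument identifies
the third-moment operator with the entrywise union of six permutation operators,
and then contracts it using tensor diagrams that track the overlaps. Third
moments of random-phase states are also the basis of the protocols in
Ref.~\cite{yang2026}.

In this work, we adopt the off-diagonal splitting of Ref.~\cite{zhang2025} and
apply it to the Born probability as well as to the estimator, \emph{before}
taking any average. Every remaining term is then a graph with at most three
edges and no loops. A sign flip removes each graph that has a vertex of odd
degree, which leaves only the double edge and the triangle. There is no system
of equations to solve, no inclusion--exclusion and no list of terms to bound.
The argument covers both ensembles together. Since it yields the variance
exactly, it also settles the average case.

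The tools are classical. Our sign flip comes from the halving argument behind
the dual distance eight of second-order Reed--Muller
codes~\cite{macwilliams1977}, and the same threshold appears for diagonal
designs~\cite{nakata2014}. Expanding moments of random quadratic forms over
multigraphs is standard (see, e.g., Ref.~\cite{bhattacharya2022}). For
independent signs, the double-edge term is the variance of Hutchinson's trace
estimator~\cite{hutchinson1989}. Our contribution is to reduce the entire
theorem to these two graphs.

\section{Preliminaries}

\subsection{Equatorial stabilizer measurements}

Let $n\ge1$ and $d=2^n$. Matrix entries refer to the computational basis
$\{\ket{x}:x\in\{0,1\}^n\}$. An observable $O$ is a Hermitian matrix, and
$O_0=O-\tr(O)I/d$ is its traceless part. For the input state $\rho$ we write
$\langle X\rangle=\tr(\rho X)$. To treat the two schemes together, set
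\[
\kappa=1\ \text{ for the ESPOVM},\qquad \kappa=2\ \text{ for the RESPOVM}.
\]
When $\kappa=2$, all observables are assumed to be real. The input state may be
complex in either case.

The equatorial stabilizer states~\cite{bravyi2019,park2025} are
\begin{equation}\label{eq:states}
\ket{\phi_A}=\frac1{\sqrt d}\sum_x z_x\ket{x},\qquad
z_x=\mathrm{i}^{\,\kappa\sum_i a_{ii}x_i}\,(-1)^{\sum_{i<j}a_{ij}x_ix_j}.
\end{equation}
The label $A=(a_{ij})_{i\le j}$ has $a_{ij}\in\Z_2$ for $i<j$ and
$a_{ii}\in\Z_{4/\kappa}$. Let $\mathcal{S}$ be the set of labels, and let $\E$
denote the uniform average over $\mathcal{S}$. The POVM elements are
$(d/|\mathcal{S}|)\ket{\phi_A}\!\bra{\phi_A}$. Following
Ref.~\cite{zhang2025}, we work with
\[
W=d\ket{\phi_A}\!\bra{\phi_A}-I,\qquad
W_{xx}=0,\qquad W_{xy}=z_x\overline{z_y}\quad(x\ne y).
\]
Outcome $A$ has probability $[1+\tr(\rho W)]/|\mathcal{S}|$. The mean of a
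function $f$ of the measured outcome is therefore
\begin{equation}\label{eq:born}
\E_\rho f=\E f+\tr\big(\rho\,\E[fW]\big).
\end{equation}

\subsection{The estimator and the median of means}

One trial consumes two copies of $\rho$. The (R)ESPOVM on the first gives $A$,
and a computational-basis measurement on the second gives an independent
string~$p$. The estimator of Ref.~\cite{park2025} is
\begin{equation}\label{eq:estimator}
\widehat O=\frac{d\braket{\phi_A|O|\phi_A}-\tr(O)}{\kappa}+O_{pp}
=\frac{\tr(OW)}{\kappa}+O_{pp}.
\end{equation}
We denote its variance by $V(\rho,O)$.

The scheme averages $\widehat O$ within each of $K$ batches of $L$ trials and
returns the median of the batch means. Fix $M\ge1$, $\varepsilon>0$ and
$0<\delta<1$, and put
\begin{equation}\label{eq:N}
N(\lambda)=\frac{136\max\{\lambda,\varepsilon^2/4\}}{\varepsilon^2}\,
\ln\frac{2M}{\delta}.
\end{equation}
The following fact is standard~\cite{jerrum1986,huang2020}. We check its
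constants in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:mom}
For each $\lambda\ge0$ there are $K,L$ with $2KL\le N(\lambda)$ such that, for
any real random variable of variance at most $\lambda$, the median of means is
within $\varepsilon$ of the true mean with probability at least $1-\delta/M$.
\end{lemma}

As in Ref.~\cite{park2025}, the \emph{sampling-copy number} of an observable
$O_j$ is the sufficient number $N_j=N(V(\rho,O_j))$. The floor
$\varepsilon^2/4$, absent there, only accounts for rounding $L$ to an integer.
Once unbiasedness is known, a union bound shows that $\max_jN_j$ copies serve
$M$ observables simultaneously with probability at least $1-\delta$.

\section{Short cycles and the exact variance}

We regard an entry $W_{xy}$ with $x\ne y$ as a directed edge $x\to y$. The next
lemma is all that we need to know about the two ensembles.

\begin{lemma}\label{lem:cycle}
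Let $G$ be a multigraph formed by $k\in\{1,2,3\}$ edges $x_r\to y_r$ with
$x_r\ne y_r$. Then
\[
\E\prod_{r=1}^kW_{x_ry_r}=
\begin{cases}
1&\text{if $\kappa=1$ and $G$ is a directed cycle},\\
1&\text{if $\kappa=2$ and $G$ is a cycle when directions are ignored},\\
0&\text{otherwise}.
\end{cases}
\]
Here two edges on the same pair of vertices count as a cycle of length two.
\end{lemma}

The case $k=1$ says that $\E W=0$, which is the normalization of the POVM. The
cases $k=2$ and $k=3$ give the mean and the variance.

\begin{lemma}\label{lem:var}
Write $O_0=B+D$, where $B$ has zero diagonal and $D$ is diagonal. Let $C$ be the
diagonal part of $B^2$. For every state $\rho$ and observable $O$ (real if
$\kappa=2$), the estimator $\widehat O$ has mean $\langle O\rangle$ and variance
\begin{equation}\label{eq:var}
V(\rho,O)=\frac{\tr(B^2)}{\kappa}
+2\langle B^2\rangle-\langle B\rangle^2-2\langle C\rangle
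+\langle D^2\rangle-\langle D\rangle^2 .
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Sampling-copy complexity}

Each positive term in Eq.~\eqref{eq:var} is controlled by $\tr(O_0^2)$. For a
random input state, only the first term survives as $d$ grows. These two
observations give Theorem~2 of Ref.~\cite{park2025}, which we state with
explicit constants and error terms. The proof is in Appendix~\ref{app:thm}.

\begin{theorem}\label{thm:main}
{\bf[Sampling complexity of the (R)ESPOVM schemes]}
Let $O_1,\dots,O_M$ be observables, all real in the RESPOVM case, and let
$\varepsilon>0$ and $0<\delta<1$.

\noindent(i) Put $R=\max_j\tr(O_{j0}^2)$. For every unknown $\rho$, at most
$408\,R\,\varepsilon^{-2}\ln(2M/\delta)$ copies suffice to estimate all the
values $\tr(\rho O_j)$ within $\varepsilon$, with probability at least
$1-\delta$.

\noindent(ii) Let $\varepsilon\le1$. Let $\rho$ be a uniformly random complex
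pure state, and let each $O_j$ be a uniformly random real pure state independent
of $\rho$. As $n\to\infty$, the mean sampling-copy number tends to
\[
N_\infty=\frac{136}{\varepsilon^2}\ln\frac{2M}{\delta}\quad\text{(ESPOVM)},
\qquad
N_\infty=\frac{68}{\varepsilon^2}\ln\frac{2M}{\delta}\quad\text{(RESPOVM)}.
\]
More precisely, the mean of each $N_j/N_\infty$ is within $14/2^n$ of $1$, and
the mean of $\max_jN_j/N_\infty$ is within $14M/2^n$ of $1$.

\noindent(iii) For the ESPOVM, statement (ii) also holds with uniformly random
complex pure states $O_j$.
\end{theorem}

Part (i) uses the crude bound $V\le3\tr(O_0^2)$. One more inequality gives the
best constants, although the theorem does not need them (see
Appendix~\ref{app:sharp}).

\begin{proposition}\label{prop:sharp}
{\bf[Optimal variance constants]}
For every state $\rho$ and observable $O$, the ESPOVM scheme has
$V(\rho,O)\le2\tr(O_0^2)$. For real $O$, the RESPOVM scheme has
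$V(\rho,O)\le\frac32\tr(O_0^2)$. In neither case does a smaller constant work
for all $n$.
\end{proposition}

For comparison, Ref.~\cite{park2025} obtains the constants $14$ and $13$ for the
equatorial part of the estimator alone.

\section{Discussion}

The two graphs have separate roles. The double edge makes the estimator unbiased
and supplies the term $\tr(B^2)/\kappa$, which does not depend on the input. For
a real observable, the RESPOVM lets both orientations of an edge contribute
equally. This is why it halves the average copy number. The triangle supplies
the term $2\langle B^2-C\rangle$, which is the same for both schemes. The
worst-case constant thus improves only from $2$ to $3/2$.

The ensembles enter the proof only through Lemma~\ref{lem:cycle}. Any other
family of states with amplitudes of equal modulus that obeys this lemma has the
same guarantees. We have considered ideal measurements throughout. The
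circuit-depth and noise results of Ref.~\cite{park2025} are separate from its
sampling theorem, and we have not revisited them.

\appendix

\section{Proofs of the lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:mom}}

We may assume that $\lambda\ge\varepsilon^2/4$. Take
\[
L=\lceil30\lambda/\varepsilon^2\rceil\le34\lambda/\varepsilon^2,\qquad
K=\lceil\ln(M/\delta)\rceil\le2\ln(2M/\delta),
\]
so that $2KL\le N(\lambda)$. By Chebyshev's inequality, each batch mean errs by
more than $\varepsilon$ with probability at most $1/30$. The median can do so
only if at least $K/2$ of the independent batches do. Since $4e^2<30$, this has
probability at most $2^K30^{-K/2}\le e^{-K}\le\delta/M$. \qed

\subsection{Proof of Lemma~\ref{lem:cycle}}

Let $T$ be the set of vertices of odd degree in $G$, ignoring directions. Its
size is even and at most six.

Suppose that $T$ is nonempty. Among any $m\ge2$ distinct strings some bit takes
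both values, and fixing it to a least frequent value leaves between $1$ and
$m/2$ strings. Doing this at most twice isolates one element of $T$. Hence some
product $q(x)$ of at most two factors of the form $x_i$ or $1-x_i$ equals $1$ at
exactly one point of $T$.

As $q$ has degree at most two, multiplying every $z_x$ by $(-1)^{q(x)-q(0)}$
just shifts the coefficients $a_{ij}$ in Eq.~\eqref{eq:states}, and so preserves
their uniform distribution. It multiplies each $W_{xy}$ by $(-1)^{q(x)+q(y)}$,
and the whole product by $(-1)^{\sum_{x\in T}q(x)}=-1$. The average is therefore
zero.

Suppose that $T$ is empty. Then $G$, ignoring directions, is an edge-disjoint
union of cycles. With no loops and at most three edges, it is a single cycle. If
the cycle is directed, the product telescopes to $1$. Otherwise, as $k\le3$,
reversing one edge $x\to y$ makes it directed, so the product equals
\[
W_{xy}/W_{yx}=(z_x\overline{z_y})^2=(-1)^{\kappa\sum_ia_{ii}(x_i-y_i)}.
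\]
This is $1$ when $\kappa=2$. When $\kappa=1$ it has mean zero, because $x\ne y$.
\qed

\subsection{Proof of Lemma~\ref{lem:var}}

Since $W$ has zero diagonal, $\widehat O=F+D_{pp}+\tr(O)/d$, where
\[
F=\frac{\tr(BW)}{\kappa}=\frac1\kappa\sum_{x\ne y}B_{yx}W_{xy}.
\]
Fix $u\ne v$ and apply Lemma~\ref{lem:cycle}, first with $\kappa=1$. The only
edge that completes $u\to v$ to a directed cycle is $v\to u$. The only pairs of
edges that do so are $v\to w$ and $w\to u$, in either order, with $w\ne u,v$.
Therefore
\begin{equation}\label{eq:entries}
\E[FW_{uv}]=B_{uv},\qquad
\E[F^2W_{uv}]=2\sum_{w\ne u,v}B_{uw}B_{wv}=2(B^2)_{uv},
\end{equation}
where the last step uses $B_{uu}=B_{vv}=0$. When $\kappa=2$, each added edge may
point either way, with the same coefficient because $B$ is symmetric. This
cancels the factor $1/\kappa$ in each $F$, so Eq.~\eqref{eq:entries} is
unchanged.

Thus $\E[FW]=B$ and $\E[F^2W]=2(B^2-C)$. Moreover, $\E F=0$ and
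$\E F^2=\tr(B\,\E[FW])/\kappa=\tr(B^2)/\kappa$. Equation~\eqref{eq:born} now
gives
\[
\E_\rho F=\langle B\rangle,\qquad
\E_\rho F^2=\tr(B^2)/\kappa+2\langle B^2-C\rangle.
\]
The term $D_{pp}$ is independent of $F$, with mean $\langle D\rangle$ and second
moment $\langle D^2\rangle$. Adding the means and the variances proves the
lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

We use $C\ge0$, $\tr(C)=\tr(B^2)$ and $\tr(B^2)+\tr(D^2)=\tr(O_0^2)$. We also
use $\langle X\rangle^2\le\langle X^2\rangle\le\tr(X^2)$ for Hermitian $X$.

\emph{Part (i).} Dropping the negative terms of Eq.~\eqref{eq:var} gives
\[
V(\rho,O)\le3\tr(B^2)+\tr(D^2)\le3\tr(O_0^2).
\]
If $R>\varepsilon^2$, apply Lemma~\ref{lem:mom} with $\lambda=3R$ and take a
union bound over $j$. If $R\le\varepsilon^2$, no copies are needed, because
$\tr(O_j)/d$ is already within $\sqrt R$ of $\langle O_j\rangle$.

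\emph{Parts (ii) and (iii).} Let $O=\ket\psi\!\bra\psi$ and
$c=\sum_x|\psi_x|^4$. Then $\tr(B^2)=1-c$ and $\tr(O_0^2)\le1$. By
Eq.~\eqref{eq:var},
\[
|V(\rho,O)-1/\kappa|\le c+\langle2B^2+2C+D^2\rangle.
\]
The input is independent of $\psi$ and has mean $I/d$, so the last term has mean
at most $4/d$.

Write $\psi=g/\|g\|$ for a standard Gaussian vector $g$, whose length and
direction are independent. The mean of $|\psi_x|^4$ is then the mean of
$|g_x|^4$ divided by that of $\|g\|^4$. This ratio is $3/[d(d+2)]$ in the real
case and $2/[d(d+1)]$ in the complex case. In both cases $c$ has mean at most
$3/d$. With a bar denoting the average over input and target, we obtain
\begin{equation}\label{eq:avg}
\overline{|V(\rho,O)-1/\kappa|}\le7/d.
\end{equation}

Finally, $N_j/N_\infty=\kappa\max\{V(\rho,O_j),\varepsilon^2/4\}$. Since
$\varepsilon^2/4\le1/\kappa$, the floor cannot increase the distance to
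$1/\kappa$. Equation~\eqref{eq:avg} therefore gives
$\overline{|N_j/N_\infty-1|}\le14/d$. The claim for the maximum follows from
$|\max_jN_j-N_\infty|\le\sum_j|N_j-N_\infty|$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $\alpha$ and $\beta$ be the largest and smallest eigenvalues of $B$. As in
the Bhatia--Davis inequality~\cite{bhatia2000}, the relation
$(\alpha I-B)(B-\beta I)\ge0$ gives
$\langle B^2\rangle\le(\alpha+\beta)\langle B\rangle-\alpha\beta$. Since
$d\ge2$, it follows that
\[
2\langle B^2\rangle-\langle B\rangle^2
\le\alpha^2+\beta^2-(\alpha+\beta-\langle B\rangle)^2\le\tr(B^2).
\]
Equation~\eqref{eq:var} then yields $V(\rho,O)\le(1+1/\kappa)\tr(O_0^2)$.

For sharpness, take $\rho=O=(\ket+\!\bra+)^{\otimes n}$ and put $t=1-1/d$. Here
$D=0$, $\tr(B^2)=\langle B\rangle=t$, $\langle B^2\rangle=t^2$ and $C=tI/d$.
Hence $V(\rho,O)=(1+1/\kappa-3/d)\tr(O_0^2)$, and we let $n\to\infty$. \qed

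\end{document}
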